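# Constant Weights: A Short Proof of Adjoint Matching on Infinite Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjoint matching trains diffusion samplers by regression, and it is justified by the theorem that critical points of the regression loss are optimal controls. Park, Lee and Liu (2025) extended this theorem to Hilbert spaces. Their proof, like the finite-dimensional ones, differentiates the control and relies on a classical solution of the Hamilton–Jacobi–Bellman (HJB) equation. We give a proof that follows one scalar quantity, the importance weight of the sampler. At a critical point, the martingale integrand of the weight is a conditional covariance involving the weight itself. Cauchy–Schwarz and Gronwall then force the weight to be constant, and Jensen's inequality gives optimality. The proof needs one derivative of the terminal cost, no derivative of the control, and no HJB equation.

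## 1 Introduction

Steering a diffusion toward a prescribed terminal law is a classical problem in probability (Föllmer, 1985). It also underlies *diffusion samplers*, which draw from a Gibbs distribution by solving a stochastic optimal control (SOC) problem. Adjoint Matching (AM; Domingo-Enrich et al., 2025) and Adjoint Sampling (Havens et al., 2025) solve this problem by regression along the sampler's own trajectories.

Park, Lee and Liu (2025) carried the method to function spaces. Their main result, the proposition *Adjoint Matching in $\mathcal H$*, states that a critical point of the matching loss is the optimal control. The terminal cost need not be convex, so the difficulty is to pass from a first-order condition to global optimality.

Existing proofs make this passage through the HJB equation. Park et al. differentiate the controlled flow and pair it with an adjoint backward SDE. They then assume a classical HJB solution, differentiate that equation once more, and apply a verification theorem. Such regularity is a substantial assumption in infinite dimensions.

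In this paper, we show directly that **a critical control has a constant importance weight**. Beyond elementary Itô calculus, we use only the theorems of Girsanov, Clark–Ocone and Fernique, stated in Appendix A.

Our contributions are the following:

- We reduce the theorem to a Gronwall inequality for one real-valued martingale. No variation process, maximum principle or verification theorem is needed.
- We weaken the hypotheses. The HJB assumption disappears, the terminal cost need only be $C^1$, and the control may be any adapted process of finite energy.

**Notation.** $\mathcal H$ is a real separable Hilbert space, $\dagger$ denotes the adjoint, and $D$ is the Fréchet gradient. Filtrations satisfy the usual conditions, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $\operatorname{Cov}_t(w,G)=\mathbb E_t[wG]-\mathbb E_t[w]\,\mathbb E_t[G]$.

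## 2 Preliminaries

**Controlled dynamics.** Let $\mathcal A$ generate a $C_0$-semigroup on $\mathcal H$, let $Q\ge0$ be self-adjoint and trace class, and let $\sigma$ be bounded and measurable on $[0,T]$. An *admissible control* is a progressively measurable $\mathcal H$-valued process $\alpha$ with $\mathbb E\int_0^T\|\alpha_t\|^2dt<\infty$. It may be defined on any filtered space $(\Omega,\mathcal F_t,P)$ carrying a cylindrical Wiener process $W$. Its state is the mild solution of

$$dX_t=\mathcal AX_t\,dt+\sigma_tQ^{1/2}(\alpha_t\,dt+dW_t),\qquad X_0=x_0 .$$

Put $C_t=\sigma_tQ^{1/2}e^{(T-t)\mathcal A^\dagger}$ and fix $c>0$ with $\sup_t\|C_t\|\le c$. Then

$$X_T=e^{T\mathcal A}x_0+\int_0^TC_t^\dagger(\alpha_t\,dt+dW_t).\tag{1}$$

The uncontrolled process $X^0$ has path law $\mathbb P$, Gaussian terminal law $\nu$, and transition operators $P_{t,T}$.

**Control problem.** We minimize

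$$\mathcal J(\alpha)=\mathbb E\Big[\int_0^T\tfrac12\|\alpha_t\|^2dt+g(X_T)\Big].$$

With $\mathcal Z=\int e^{-g}d\nu$, the target path law is $d\mathbb P^\star=\mathcal Z^{-1}e^{-g(X_T)}d\mathbb P$. Its terminal marginal is $d\pi=\mathcal Z^{-1}e^{-g}d\nu$.

**Assumption 2.1.** *The cost $g$ is $C^1$, and $|g(x)|+\|Dg(x)\|^2\le K(1+\|x\|)$ for some constant $K$.*

This is weaker than what Park et al. require of the terminal cost in their Assumption B.2 (see Appendix B.1). Section 5 also treats costs of quadratic growth.

**Matching objective.** Consider a Markov control, that is, an admissible $\alpha_t=\alpha(X_t,t)$ whose state is an $(\mathcal F_t)$-Markov process. Write $G=Dg(X_T)$. The stop-gradient in the loss of Park et al. freezes the trajectory, so the loss at a trial feedback $\beta$ is

$$\mathcal L(\beta;\alpha)=\mathbb E\int_0^T\tfrac12\big\|\beta(X_t,t)+\sigma_tQ^{1/2}Y_t\big\|^2dt,$$

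where $dY_t=-\mathcal A^\dagger Y_t\,dt+Z_tQ^{1/2}dW_t$ and $Y_T=G$. Conditioning the mild form of this equation on $\mathcal F_t$ gives $Y_t=e^{(T-t)\mathcal A^\dagger}\mathbb E_t[G]$.

As usual in AM, a critical point is one where the functional derivative in $\beta$ vanishes at $\beta=\alpha$. Thus

$$\mathbb E\int_0^T\big\langle\alpha_t+C_t\mathbb E_t[G],\,\eta(X_t,t)\big\rangle dt=0$$

for all bounded Borel $\eta$. By the Markov property, $\mathbb E_t[G]$ is a function of $(X_t,t)$, so this is equivalent to

$$\alpha_t=-C_t\,\mathbb E_t[G]\qquad dt\otimes dP\text{-a.e.}\tag{2}$$

We call any admissible control, Markov or not, *critical* if $G$ is integrable and (2) holds.

## 3 Adjoint Matching via Importance Weights

This section presents the three lemmas that lead to the theorem. Appendix B contains the complete proofs.

### 3.1 Dynamics of the Importance Weight

For an admissible control, define

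$$\mathcal E_t=\exp\Big(-\int_0^t\langle\alpha_s,dW_s\rangle-\tfrac12\int_0^t\|\alpha_s\|^2ds\Big),\qquad w=\mathcal E_T\,e^{-g(X_T)} .$$

The variable $w$ is the unnormalized importance weight of the sampled path. The Itô integral has mean zero, so

$$\mathcal J(\alpha)=-\mathbb E\log w.\tag{3}$$

Girsanov's theorem gives $\mathbb Ew\le\mathcal Z$ for every control, and hence $\mathcal J\ge-\log\mathcal Z$. It therefore suffices to show that $w=\mathcal Z$ at a critical point. We begin with the martingale $w_t=\mathbb E_t[w]$.

**Lemma 3.1 (Weight Dynamics).** *Let $g$ be $C^1$, with $Dg$ bounded on balls and $\int e^{-g}(1+\|Dg\|)\,d\nu<\infty$. If $\alpha$ is admissible and $\mathbb E\mathcal E_T=1$, then $w_0=\mathcal Z$ and*

$$dw_t=-\big\langle w_t\alpha_t+C_t\mathbb E_t[wG],\,dW_t\big\rangle.\tag{4}$$

### 3.2 Critical Controls Have Constant Weight

Substituting (2) into (4) eliminates the control:

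$$\boxed{\,dw_t=-\big\langle C_t\operatorname{Cov}_t(w,G),\,dW_t\big\rangle.\,}\tag{5}$$

Suppose first that $\|Dg\|\le L$. Then $\alpha$ is bounded and $w\in L^2$. The Itô isometry and Cauchy–Schwarz give

$$\mathbb E(w-w_t)^2=\int_t^T\mathbb E\|C_s\operatorname{Cov}_s(w,G)\|^2ds\le c^2L^2\int_t^T\mathbb E(w-w_s)^2ds .$$

By Gronwall's inequality, $w=w_0=\mathcal Z$. This already proves optimality when the gradient is bounded.

For unbounded gradients we make the same computation with the bounded convex function $1/(1+w)$ in place of $w^2$, and we truncate $G$.

**Lemma 3.2 (Constant Weight).** *Let $w\ge0$ and $G\in\mathcal H$ be $\mathcal F_T$-measurable random variables with $\mathbb E[(1+w)e^{2\varepsilon\|G\|^2}]<\infty$ for some $\varepsilon>0$. If $w_t=\mathbb E_t[w]$ satisfies (5), then $w=w_0$ almost surely.*

The required integrability follows from (2) itself.

**Lemma 3.3 (Gaussian Tails).** *Under Assumption 2.1, every critical control satisfies, for some $\varepsilon>0$,*

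$$\mathbb E\,e^{2\varepsilon\|G\|^2}+\int e^{2\varepsilon\|Dg\|^2-g}\,d\nu<\infty.\tag{6}$$

### 3.3 Optimality of Critical Points

Combining the lemmas gives the main result.

**Theorem 3.4 (Adjoint Matching in $\mathcal H$).** *Let Assumption 2.1 hold.*

*(i) Every critical control is optimal among all admissible controls. In particular, this holds for every critical point of $\mathcal L$. Its cost is $-\log\mathcal Z$, its state has law $\mathbb P^\star$, and it agrees $dt\otimes dP$-a.e. with $\alpha^\star(X_t,t)$, where*

$$\alpha^\star(x,t)=-C_t\,\frac{P_{t,T}(e^{-g}Dg)(x)}{P_{t,T}(e^{-g})(x)}.$$

*(ii) Conversely, an optimal control exists, and every optimal control is critical.*

## 4 Related Works

**Adjoint matching.** The finite-dimensional theorem is due to Domingo-Enrich et al. (2025). They compare the lean adjoint with the full adjoint, identify the conditional mean of the latter with the gradient of the cost-to-go, and conclude by the HJB equation. Beyler and Bach (2026) adapt this argument to time-weighted control costs. Domingo-Enrich and Han (2026) treat general Hamiltonians, assuming a classical $C^{1,2}$ cost-to-go and uniqueness for the HJB equation. The Hilbert space statement is due to Park et al. (2025). Each of these arguments uses the spatial derivative of the control.

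**Path integral control.** The closest precedent for our method is Thijssen and Kappen (2015). From the linearized HJB equation and the product rule, they derive $dw_t=w_t\langle\alpha^\star_t-\alpha_t,dW_t\rangle$. They deduce that the optimal control has constant weight, and they bound the variance of other weights by the Itô isometry. Lemma 3.1 is their identity, obtained here from the Clark–Ocone formula. The step we believe to be new is that the matching condition turns this identity into (5), which has only constant solutions.

**Variational formulas.** The bound $\mathcal J\ge-\log\mathcal Z$ is the easy half of the formula of Boué and Dupuis (1998). The feedback $\alpha^\star$ is Föllmer's drift, and its construction in part (ii) is standard (Föllmer, 1985; Lehec, 2013). Gubinelli and Meyer (2024) use a forward-backward equation of the type (2) to characterize the optimizer for the sine-Gordon model. The truncation in Lemma 3.2 is the usual device from Osgood-type uniqueness proofs.

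## 5 Discussions

**Costs of quadratic growth.** The proof of Theorem 3.4(i) needs only (6) and that $g$ is $C^1$ with gradient bounded on balls. It therefore also applies when the cost contains a quadratic term, such as a Gaussian log-density.

**Corollary 5.1 (Quadratic Costs).** *Let $g$ be $C^1$ with $\|Dg(x)\|\le K(1+\|x\|)$ and $\int e^{\delta\|x\|^2-g}d\nu<\infty$ for some $\delta>0$. Then the conclusions of Theorem 3.4(i) hold for every critical control with $\|\alpha_t\|\le K(1+\|X_t\|)$.*

**The Gaussian density in the cost.** Park et al. take $g=U+\log q_T$, where $U$ is an energy and $q_T=d\nu/d\nu_\infty$ is the density with respect to the invariant law. Theorem 3.4 and Corollary 5.1 then give samples from $\pi\propto e^{-U}\nu_\infty$.

Their theorem *Explicit RND* computes $q_T$. We do not use it, but we record the classical derivation and the conditions it needs. Take $\sigma>0$ constant, $\mathcal A\le-\lambda<0$ self-adjoint, and $Q$ injective and commuting with $\mathcal A$. In normalized coordinates $y_k$ along a common eigenbasis,

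$$\nu_\infty=\bigotimes_k\mathcal N(0,1),\qquad \nu=\bigotimes_k\mathcal N(m_k,1-r_k),$$

where the $r_k$ are the eigenvalues of $e^{2T\mathcal A}$. Assume $\sum r_k<\infty$ and $\sum m_k^2<\infty$, which is what makes the constants in their formula finite. That formula is the sum of the one-dimensional log-likelihood ratios:

$$\log q_T=-\frac12\sum_k\Big[\log(1-r_k)+\frac{m_k^2-2m_ky_k+r_ky_k^2}{1-r_k}\Big].$$

Under either measure the terms are independent, with summable means and variances, so the series converges almost surely. The likelihood ratios thus have a finite positive limit under both measures. Hence the measures are equivalent and this limit is the density (Durrett, 2019, Section 4.3).

Restrictions of this kind are necessary. For $\mathcal A=-I$ and $x_0=0$ in infinite dimensions, the law of large numbers makes the two measures singular. For nonconstant $\sigma$, the variances are in general not $1-r_k$.

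## 6 Conclusion

The matching condition makes the importance weight solve the covariance equation (5). This forces the weight to be constant, which gives both optimality and exact sampling. The argument uses the linear reference dynamics and quadratic control cost of Park et al. It does not address general Hamiltonians, stationary points within a restricted network class, or the bridge-resampled loss used in their implementation.

## A Overview of Relevant Concepts

**Fernique's theorem** (Da Prato and Zabczyk, 2014, Theorem 2.7). A Gaussian variable $\xi$ in a separable Hilbert space satisfies $\mathbb Ee^{\delta\|\xi\|^2}<\infty$ for some $\delta>0$.

**Girsanov's theorem** (Da Prato and Zabczyk, 2014, Theorem 10.14 and Proposition 10.17). Let $\alpha$ be progressively measurable with $\int_0^T\|\alpha_t\|^2dt<\infty$ almost surely. If $\mathbb E\mathcal E_T=1$, then $\tilde W=W+\int_0^\cdot\alpha_s\,ds$ is a cylindrical Wiener process under $d\tilde P=\mathcal E_T\,dP$. The condition $\mathbb E\mathcal E_T=1$ holds if $\int_0^T\|\alpha_t\|^2dt$ is bounded, or if $\operatorname{ess\,sup}_t\mathbb Ee^{\delta\|\alpha_t\|^2}<\infty$ for some $\delta>0$.

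**Clark–Ocone formula** (for cylindrical noise, Maas and van Neerven, 2008). Let $m\in\mathcal H$ and $\xi=m+\int_0^TC_t^\dagger dW_t$. If $\varphi\in C^1(\mathcal H)$ is bounded with bounded gradient, then

$$\mathbb E_t[\varphi(\xi)]=\mathbb E\varphi(\xi)+\int_0^t\big\langle C_s\mathbb E_s[D\varphi(\xi)],\,dW_s\big\rangle.\tag{7}$$

The filtration may be larger than that of $W$. This does not change the conditional expectations, because the increments of $W$ after time $s$ are independent of $\mathcal F_s$.

## B Proofs and Derivations

### B.1 Preliminary

**Comparison of assumptions.** Assumption B.2 of Park et al. requires the terminal cost, written $h$ there, to satisfy $|g(x)|\le K(1+\|x\|)$ and $\|D^2g\|\le K$. Taylor's formula with a step of length $r$ in the direction of $Dg(x)$ gives

$$r\|Dg(x)\|\le2K(1+\|x\|)+Kr+\tfrac12Kr^2 .$$

Taking $r=(1+\|x\|)^{1/2}$ yields $\|Dg(x)\|\le4Kr$. So Assumption 2.1 holds with a larger constant.

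**Unbounded functions in (7).** Formula (7) remains valid for $\varphi\in C^1$ if $\varphi$ and $D\varphi$ are bounded on balls and integrable under the law of $\xi$. Apply it to $\varphi_n(x)=\varphi(x)\chi(\|x\|^2/n^2)$, where $\chi\in C_c^\infty(\mathbb R)$ equals $1$ near $0$. By dominated convergence, $\varphi_n(\xi)\to\varphi(\xi)$ and $D\varphi_n(\xi)\to D\varphi(\xi)$ in $L^1$. By Doob's maximal inequality the integrands converge uniformly in time, in probability. The stochastic integrals therefore converge in probability.

### B.2 Proof of Lemma 3.1

Under $\tilde P$, the state $X$ is the uncontrolled process driven by $\tilde W$. Define

$$h_t=\tilde{\mathbb E}_t\big[e^{-g(X_T)}\big],\qquad k_t=-C_t\tilde{\mathbb E}_t\big[e^{-g(X_T)}G\big].\tag{8}$$

Formula (7) with $\varphi=e^{-g}$ gives $h_0=\mathcal Z$ and $dh_t=\langle k_t,dW_t+\alpha_t\,dt\rangle$. Bayes' rule gives $w_t=\mathcal E_th_t$ and $\mathcal E_tk_t=-C_t\mathbb E_t[wG]$. Since $d\mathcal E_t=-\mathcal E_t\langle\alpha_t,dW_t\rangle$, the two $dt$ terms in the product rule cancel, leaving

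$$dw_t=\mathcal E_t\langle k_t-h_t\alpha_t,\,dW_t\rangle.\tag{9}$$

This is (4). ∎

### B.3 Proof of Lemma 3.2

Let $M_t=1+w_t\ge1$ and define

$$\Delta_t=M_T\Big(\frac1{M_t}-\frac1{M_T}\Big)^2\le M_T,\qquad v(t)=\mathbb E\Delta_t=\mathbb E\frac1{M_T}-\mathbb E\frac1{M_t}.$$

The last equality follows by expanding the square and using $\mathbb E_tM_T=M_t$. Since $|w-w_t|=M_t\sqrt{M_T\Delta_t}$, conditional Cauchy–Schwarz gives

$$\|\operatorname{Cov}_t(w,G)\|^2\le M_t^3\,\mathbb E_t\big[\Delta_t\|G\|^2\big].$$

Apply Itô's formula to $1/M_t$ using (5). We may take expectations by localization, since $1/M_t$ is bounded and its drift is nonnegative. Thus

$$v(t)=\int_t^T\mathbb E\frac{\|C_s\operatorname{Cov}_s(w,G)\|^2}{M_s^3}\,ds\le c^2\int_t^T\mathbb E\big[\Delta_s\|G\|^2\big]ds .$$

Fix $R>0$. On the event $\{\|G\|^2>R\}$ we have $\Delta_s\|G\|^2\le\varepsilon^{-1}e^{-\varepsilon R}M_Te^{2\varepsilon\|G\|^2}$. Hence, for a finite constant $B$ independent of $R$,

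$$v(t)\le c^2R\int_t^Tv(s)\,ds+Be^{-\varepsilon R}.$$

Suppose $v=0$ on $[b,T]$, as is the case for $b=T$. For $t\le b$, Gronwall's inequality gives

$$v(t)\le Be^{(c^2(b-t)-\varepsilon)R}.$$

Letting $R\to\infty$ shows that $v(t)=0$ whenever $0\le b-t\le\varepsilon/(2c^2)$. After finitely many such steps we reach $v(0)=0$, that is, $w=w_0$. ∎

### B.4 Proof of Lemma 3.3

By (1) and (2), $\|X_T\|_p\le\|X_T^0\|_p+c^2T\|G\|_p$ for $p\ge1$. Assumption 2.1 then gives

$$\|G\|_{2p}^2\le K\big(1+\|X_T^0\|_p+c^2T\|G\|_p\big).$$

Starting from $p=1$ and doubling, we see that all moments of $G$ are finite. We can therefore use $\|G\|_p\le\|G\|_{2p}$ to absorb the last term:

$$\|G\|_{2p}^2\le2K(1+\|X_T^0\|_p)+(Kc^2T)^2\le K'p .$$

The final bound holds for some $K'$ by Fernique's theorem. Thus $\mathbb E\|G\|^{2p}\le(eK')^p\,p!$ for integers $p\ge1$, and the first term of (6) is finite when $2\varepsilon eK'<1$. If also $2\varepsilon\le1$, the second term is at most $\int e^{K(1+\|x\|)}d\nu<\infty$. ∎

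### B.5 Proof of Theorem 3.4

**Lower bound.** Let $\beta$ be admissible, and mark its associated objects with a superscript. Let $\beta^n$ equal $\beta$ until $\int_0^t\|\beta_s\|^2ds$ reaches $n$, and zero afterwards. Girsanov's theorem applies to $\beta^n$, and almost surely $\beta^n=\beta$ for all large $n$. Fatou's lemma gives

$$\mathbb E\big[\mathcal E_T^\beta\,\varphi(X_T^\beta)\big]\le\int\varphi\,d\nu\qquad\text{for all Borel }\varphi\ge0.\tag{10}$$

In particular $\mathbb Ew^\beta\le\mathcal Z$. By (3) and Jensen's inequality, $\mathcal J(\beta)\ge-\log\mathcal Z$.

**Part (i).** Let $\alpha$ be critical, so that (6) holds by Lemma 3.3. By (2) and conditional Jensen, for almost every $t$,

$$\mathbb Ee^{2\varepsilon\|\alpha_t\|^2/c^2}\le\mathbb Ee^{2\varepsilon\|G\|^2}<\infty .$$

Hence $\mathbb E\mathcal E_T=1$, and the second term of (6) equals $\mathbb E[we^{2\varepsilon\|G\|^2}]$. Lemma 3.1 and (2) give (5), and Lemma 3.2 gives $w=\mathcal Z$. By (3), $\mathcal J(\alpha)=-\log\mathcal Z$, so $\alpha$ is optimal.

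The identity $w=\mathcal Z$ also says that $dP=\mathcal Z^{-1}e^{-g(X_T)}d\tilde P$. Since $X$ has law $\mathbb P$ under $\tilde P$, it has law $\mathbb P^\star$ under $P$. Finally, (9) gives $\alpha_t=k_t/h_t$, which equals $\alpha^\star(X_t,t)$ by the Markov property under $\tilde P$.

**Part (ii).** Start with an uncontrolled process $X$ driven by a cylindrical Wiener process $\tilde W$ under a measure $\tilde P$. Define $h,k$ by (8) and set $\alpha=k/h$. By (7), $h/\mathcal Z$ is the stochastic exponential of $\int\langle\alpha,d\tilde W\rangle$. By Girsanov's theorem, $X$ is the state of $\alpha$ under $dP=\mathcal Z^{-1}h_T\,d\tilde P$.

Bayes' rule gives (2), and $\alpha$ is admissible because $\mathbb E\|G\|^2=\int\|Dg\|^2d\pi<\infty$. By (i), $\alpha$ is optimal and the minimum cost is $-\log\mathcal Z$.

Now let $\beta$ be any optimal control. Equality in Jensen's inequality forces $w^\beta=\mathcal Z$. The left side of (10) defines a measure bounded above by $\nu$, and the two measures give the same finite integral to the strictly positive function $e^{-g}$. They are therefore equal, so $\mathbb E\mathcal E_T^\beta=1$. Lemma 3.1 applies, and with a constant weight (4) reduces to (2). ∎

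### B.6 Proof of Corollary 5.1

The mild equation gives $\|X_t\|\le\|X_t^0\|+K_1\int_0^t(1+\|X_s\|)\,ds$ for a constant $K_1$. By Gronwall's inequality, there is a constant $K_2$ with

$$\|G\|\le K_2\big(1+\|X_T^0\|+\|X^0\|_{L^2(0,T;\mathcal H)}\big).$$

The pair $(X_T^0,X^0)$ is Gaussian in $\mathcal H\times L^2(0,T;\mathcal H)$. For small $\varepsilon$, the first term of (6) is therefore finite by Fernique's theorem, and the second is finite by hypothesis. With (6) established, the lower bound and the proof of part (i) in Appendix B.5 apply unchanged. ∎
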